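# Sharp Robustness Margin of Model-free Policy Gradient Methods for LQR with Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient (PG) methods solve the Linear Quadratic Regulator (LQR) problem globally when the process noise is white. If the noise is correlated in time, the state is no longer Markov and the existing proofs do not apply. We determine how much correlation PG tolerates. Suppose the noise is stationary, with spectral density within a factor $1\pm\nu$ of a constant positive definite matrix. Let $\chi$ be the size of the optimal white-noise state covariance relative to that matrix. We prove that every stabilizing stationary gain has relative suboptimality at most $14\nu^2\sqrt\chi$, even in comparison with dynamic linear controllers. No dimension or other system parameter enters. For $\nu\le1/2$, the worst case over plants is of order $\min\{1,\nu^2\sqrt\chi\}$, and arbitrarily poor local minima can appear once $\nu$ exceeds a constant multiple of $\chi^{-1/4}$. In contrast, PG on an ordinary least-squares model can fail when $\nu$ is of order $\chi^{-1}$. The main tool is a gradient domination inequality whose constant grows as $\sqrt\chi$ instead of $\chi$. For positive definite weights, we also give a finite-sample guarantee from rollout costs under Gaussian noise within the margin, and we show that controller memory removes the restriction on $\nu$ for smooth positive definite spectra.

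## I. INTRODUCTION

Policy gradient (PG) methods tune a controller by local descent on its closed-loop cost. Their theory is most developed for the linear quadratic regulator (LQR) [3]. Its cost is nonconvex but gradient dominated, so every stationary gain is optimal [2].

When the plant is unknown, the gradient has to come from data. Indirect methods fit a model by least squares and differentiate the cost of that model [5], [6]. Direct methods skip this step, and use either rollout costs [2], [7], [8] or state measurements as well [9], [10]. Song and Iannelli [1] analyzed zeroth-order PG under unbounded Gaussian noise, with the goal of finding out how stochastic noise limits such methods. They obtained a sample complexity of $\mathcal O(\epsilon^{-8}\log\epsilon^{-1})$ and proposed indirect PG as a next step, which was pursued in [6].

The analysis in [5] allows general noise sequences under a signal-to-noise condition, and measures performance by the white-noise cost. In the other analyses above, the process noise is absent or independent over time. This assumption supplies the Bellman equation from which gradient domination is derived. With colored noise, the cost that a direct method measures is a different function of the gain, and it may have local minima that no amount of data removes. The assumption also affects the comparison between methods. When the model class is correct, identification can be more sample efficient than PG [4], so the case for direct methods depends on what happens when it is not.

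The closest result in this respect is due to Russo [11]. For finite Markov decision processes with state aggregation, he bounded the loss of every stationary policy and showed that approximate policy iteration can be much worse. In control, iterative feedback tuning applies Gauss–Newton steps to measured costs [12], and the influence of signal spectra on the convergence of such methods is studied in [13]. A rational noise spectrum can also be absorbed into an LQG problem, whose landscape has been analyzed for full-order controllers [14] and for a class of history-based controllers [15]. To our knowledge, it has remained unknown how much noise correlation the global convergence of PG for LQR can withstand.

In this work, we answer this question up to absolute constants. Let $\nu$ measure the deviation of the noise spectrum from a flat one, and let $\chi$ be the distribution mismatch coefficient of the white-noise problem. Both are defined in Section II. We first prove a gradient domination inequality with constant $1+2\sqrt\chi$ in the metric of the closed-loop $\mathcal H_2$ norm (Theorem 1). It implies that every stationary gain of the true cost has relative gap at most $14\nu^2\sqrt\chi$ (Theorem 2). For $\nu\le1/2$ and large $\chi$, a two-state example matches this bound (Theorem 3), so the worst-case margin is $\nu\asymp\chi^{-1/4}$. On another two-state plant, every equilibrium of least-squares indirect PG, with dither no stronger than the noise, is suboptimal by a factor of at least $1+\nu\chi/30$ (Theorem 4). Finally, for $Q\succ0$, we give a finite-sample result under Gaussian noise within the margin (Theorem 5), and we treat smooth positive definite spectra that are far from flat by adding memory (Theorem 6).

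### Notations

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\lambda_1$ is the smallest eigenvalue, and $X^{\mathsf H}$ is the conjugate transpose. We write $\int$ for the average over the unit circle $|z|=1$, and $\|X\|_\infty=\sup_{|z|=1}\|X(z)\|$. Transfer matrices have real coefficients unless stated otherwise.

## II. Preliminaries

We consider the plant and average cost

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \lim_{l\to\infty}\frac1l\,\mathbb E\sum_{t=0}^{l-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\tag{1}
$$

with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. We assume that $R\succ0$, $Q\succeq0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. The noise has zero mean and is wide-sense stationary with spectral density $\Phi$, that is, $\mathbb E[w_{t+k}w_t^\top]=\int z^k\Phi$.

We say that the noise has **color level** $\nu\in[0,1)$ if, for some $\Sigma_w\succ0$,

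$$
(1-\nu)\Sigma_w\preceq\Phi(z)\preceq(1+\nu)\Sigma_w,\qquad |z|=1.\tag{2}
$$

White noise has $\nu=0$. Condition (2) is assumed everywhere except in Section IV-B. Beyond (2), the spectrum need not be rational or continuous.

Let $A_K=A+BK$, and let $\mathcal S$ be the set of gains for which $A_K$ is Schur stable. For $K\in\mathcal S$, we denote by $C(K)$ the cost (1) under $u_t=Kx_t$. We denote by $J^*$ the infimum of (1) over all causal, finite-dimensional, linear time-invariant state feedback controllers that are internally stabilizing. The **relative gap** of a gain with $C(K)>0$ is $(C(K)-J^*)/C(K)$.

The white-noise problem with covariance $\Sigma_w$ serves as a reference. Put $Q_K=Q+K^\top RK$ and

$$
P_K=Q_K+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top,
$$

$$
G_K=R+B^\top P_KB,\qquad E_K=G_KK+B^\top P_KA .
$$

The white-noise cost is $C_0(K)=\operatorname{Tr}(P_K\Sigma_w)$. Its minimizer $K^*\in\mathcal S$ satisfies $E_{K^*}=0$. The **mismatch coefficient** is

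$$
\chi:=\big\|\Sigma_w^{-1/2}\Sigma_{K^*}\Sigma_w^{-1/2}\big\|,\qquad 1\le\chi\le\frac{\|\Sigma_{K^*}\|}{\lambda_1(\Sigma_w)}.
$$

The ratio on the right is the one that appears in the convergence rates of [1], [2].

### A. Properties of $C$

Define

$$
\Psi_K=(zI-A_K)^{-1},\qquad T_K=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}\Psi_K,\qquad S_K=\begin{bmatrix}0\\R^{1/2}\end{bmatrix}+T_KB .
$$

Here $T_K$ maps the noise to the output $(Q^{1/2}x,R^{1/2}u)$, and $S_K$ maps an additive input signal to the same output. The derivative of $T_K$ in the direction $D$ is $T_K'[D]=S_KD\Psi_K$.

We use the real inner products

$$
\langle X,Y\rangle=\int\operatorname{Tr}(X\Sigma_wY^{\mathsf H}),\qquad \langle X,Y\rangle_\Phi=\int\operatorname{Tr}(X\Phi Y^{\mathsf H}),
$$

and write $\|X\|_2^2=\langle X,X\rangle$. Then $C_0(K)=\|T_K\|_2^2$ and $C(K)=\langle T_K,T_K\rangle_\Phi$. By (2),

$$
|\langle X,Y\rangle_\Phi-\langle X,Y\rangle|\le\nu\|X\|_2\|Y\|_2.\tag{3}
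$$

Keeping only the first impulse response coefficient of $T_K'[D]$ gives

$$
\|T_K'[D]\|_2^2\ge\lambda_1(R)\lambda_1(\Sigma_w)\|D\|_F^2.\tag{4}
$$

The next lemma is a frequency-domain form of standard LQR identities. A proof is included in Appendix A.

**Lemma 1 (Closed-loop Identities).** *Let $K\in\mathcal S$.*

*(a) If a stabilizing controller maps $w$ to $x$ and $u$ through $X$ and $U$, then its noise-to-output map is $T_K+S_K(U-KX)$.*

*(b) For every stable, strictly proper $V$, we have $\langle T_K,S_KV\rangle=\langle E_K\Psi_K,V\rangle$. In particular, $\langle T_{K^*},S_{K^*}V\rangle=0$.*

## III. Robustness of Policy Gradient to Colored Noise

This section studies where PG can stop when its gradients have no sampling error.

### A. Gradient Domination in the Closed-loop Metric

The Euclidean norm of $\nabla C-\nabla C_0$ is in general unbounded on $\mathcal S$. Inequality (3) suggests measuring a direction $D$ by $\|T_K'[D]\|_2$ instead. This is the Gauss–Newton metric of nonlinear least squares, as used in iterative feedback tuning [12]. It differs from the metric behind the Gauss–Newton update of [2]. The corresponding slope of the white-noise cost is

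$$
\theta(K):=\max_{D\ne0}\frac{\langle T_K,T_K'[D]\rangle}{\|T_K'[D]\|_2}.
$$

**Theorem 1 (Square-root Gradient Domination).** *Let $\mu:=1+2\sqrt\chi$. For every $K\in\mathcal S$,*

$$
C_0(K)-C_0(K^*)\le\mu\,\theta(K)^2.\tag{5}
$$

Appendix B contains the proof. It drives the loops of $K$ and $K^*$ with the same white noise and regresses the optimal state on the current one. The regression residual turns out to be a trajectory of the optimal loop, driven by another white noise. This yields a descent direction whose $\mathcal H_2$ length can be computed exactly.

**Remark 1 (Comparison with the Standard Inequality).** By (4), Theorem 1 implies

$$
C_0(K)-C_0(K^*)\le\frac{1+2\sqrt\chi}{4\lambda_1(R)\lambda_1(\Sigma_w)}\|\nabla C_0(K)\|_F^2 .
$$

The inequality of [2], in the form stated in [6, Lemma 4.3], has $\|\Sigma_{K^*}\|/\lambda_1(\Sigma_w)$ in place of $1+2\sqrt\chi$.

### B. Stationary Points under Colored Noise

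**Theorem 2 (Robust Gradient Domination).** *Define*

$$
\gamma:=\frac{(1+\sqrt\mu)^2\nu^2}{(1-\nu)^2},\qquad \beta:=\frac{\mu}{4(1-\nu)\lambda_1(R)\lambda_1(\Sigma_w)} .
$$

*Under (2), every $K\in\mathcal S$ satisfies*

$$
\sqrt{C(K)-J^*}\le\sqrt{\gamma\,C(K)}+\sqrt\beta\,\|\nabla C(K)\|_F.\tag{6}
$$

*In particular, if $\nabla C(K)=0$, then*

$$
C(K)-J^*\le14\,\nu^2\sqrt\chi\;C(K).\tag{7}
$$

See Appendix C for the proof. The bound holds on all of $\mathcal S$, including gains arbitrarily close to instability. It involves the plant only through $\chi$, which is a property of the optimal closed loop.

### C. Sharpness of the Margin

Let $\xi_t,\zeta_t$ be independent standard Gaussian white sequences, and set

$$
w_t=\big(\sqrt{1-\nu^2}\,\xi_t+\nu\zeta_{t-1},\ \ \zeta_t\big)^\top.\tag{8}
$$

The spectral density has eigenvalues $1\pm\nu$, so (2) holds with $\Sigma_w=I$.

**Theorem 3 (Spurious Local Minima).** *Let $0<\nu\le1/2$ and $\bar\chi\ge10^6$. There exist a problem with $n_x=n_u=2$, noise (8) and $\chi=\bar\chi$, a compact set $\mathcal T\subset\mathcal S$, and a gain $K_0\in\mathcal T$ with the following properties.*

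*(a) The set $\mathcal T$ contains a local minimizer of $C$. No continuous path from $K_0$ along which $C$ is non-increasing leaves $\mathcal T$.*

*(b) Every $K\in\mathcal T$ satisfies $C(K)\ge3/4$ and*

$$
C(K)-C(K^*)\ge\min\Big\{1,\frac{\nu^2\sqrt\chi}{300}\Big\}\,C(K).
$$

The construction is in Appendix D. One state stores $\zeta_{t-1}$ and therefore predicts the next disturbance, which saves a cost of order $\nu^2$. The gain $K^*$ puts a signal of size $\sqrt\chi$ into this state, and a fraction $\chi^{-1/2}$ of that signal already spoils the prediction. The cost thus has a well of depth about $\nu^2$ and width about $\chi^{-1/2}$, whose walls have slope about $\nu^2\sqrt\chi$.

If $\nu^2\sqrt\chi\ge300$, then $C(K^*)=0$ while the trapped cost is at least $3/4$. The example uses a singular $Q$. The inequality that creates the trap is strict, so adding a small multiple of $I$ to $Q$ keeps the trap and gives an arbitrarily large finite cost ratio.

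**Corollary 1 (Worst-case Gap).** *Let $0<\nu\le1/2$ and $\bar\chi\ge1$. Let $\mathcal G(\nu,\bar\chi)$ be the supremum of the relative gap over all local minimizers of all problems with color level $\nu$ and $\chi\le\bar\chi$. Then*

$$
\min\Big\{1,\frac{\nu^2\sqrt{\bar\chi}}{8000}\Big\}\le\mathcal G(\nu,\bar\chi)\le\min\big\{1,14\nu^2\sqrt{\bar\chi}\big\}.
$$

The proof is also in Appendix D. We have not optimized the constants. Since Theorem 2 uses $\mu$ only through (5), the order $\sqrt\chi$ in Theorem 1 cannot be improved either.

**Remark 2 (Price of Local Search).** Inequality (17) in Appendix C shows that $K^*$ itself has relative gap at most $\nu^2/(1-\nu)^2$, whatever $\chi$ is. For small $\nu$, a good static gain therefore always exists. The factor $\sqrt\chi$ is due to local search alone.

### D. Comparison with Indirect Policy Gradient

Given $K\in\mathcal S$, apply $u_t=Kx_t+d_t$, where the dither $d_t$ is white and independent of $w$. Let $(\hat A,\hat B)$ minimize the steady-state value of $\mathbb E\|x_{t+1}-\hat Ax_t-\hat Bu_t\|^2$. This is the infinite-data limit of on-policy least squares. We call $K$ an **equilibrium of indirect PG** if it stabilizes this model and the white-noise LQR gradient of the model vanishes at $K$. Such a $K$ is the LQR gain of the model.

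**Theorem 4 (Failure of Least-squares PG).** *Let $0<\nu<1$ and $\bar\chi\ge20$. There is a problem with $n_x=2$, $n_u=1$, noise (8), $\chi=\bar\chi$ and $J^*>0$ such that, for every dither variance in $(0,1]$, every equilibrium of indirect PG satisfies*

$$
C(K)\ge\Big(1+\frac{\nu\chi}{30}\Big)J^* .
$$

The proof is in Appendix E. For instance, take $\nu=\chi^{-1/2}$ and let $\chi\to\infty$. The relative gap of every stationary point of $C$ tends to zero, uniformly over plants. On the plant of Theorem 4, the cost ratio of every indirect equilibrium tends to infinity.

The bias of least squares under colored noise is classical, and instrumental variables or a correct noise model can remove it [16]. Theorems 2 and 4 compare the two approaches when neither is modified to account for the color.

## IV. Convergence of Model-free Policy Gradient

### A. Finite-Sample Guarantee

In this subsection, $Q\succ0$, $B\neq0$ and the noise is Gaussian. A rollout of length $l$ with gain $K$ returns only the empirical cost

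$$
\hat C(K)=\frac1l\sum_{t=0}^{l-1}x_t^\top Q_Kx_t .
$$

Conditionally on earlier rollouts, the noise has its stationary law and $x_0\sim\mathcal N(0,\Sigma_0)$.

Algorithm 1 estimates the gradient by high-order central differences, a classical device in stochastic approximation [17], [18]. Let $d=n_xn_u$, let $U_1,\dots,U_d$ be the coordinate matrices, and put

$$
c_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!},\qquad j=1,\dots,k .
$$

> **Algorithm 1: Model-free policy gradient descent**
>
> **Require:** $K_0\in\mathcal S$, radius $r$, order $k$, rollout length $l$, step size $\eta$, tolerance $\epsilon_\nabla$, number of iterations $N$. Set $h=r/(3k)$.
>
> **For** $i=0,\dots,N-1$:
>
> 1. Using $2kd$ rollouts, compute
> $$\hat\nabla_i=\frac1h\sum_{a=1}^d\sum_{j=1}^kc_j\big(\hat C(K_i+jhU_a)-\hat C(K_i-jhU_a)\big)U_a .$$
> 2. If $\|\hat\nabla_i\|_F\le3\epsilon_\nabla$, return $K_i$.
> 3. Otherwise set $K_{i+1}=K_i-\eta\hat\nabla_i$.
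>
> **Return** $K_N$.

**Theorem 5 (Model-free PG with Colored Noise).** *In the setting above, suppose that $\gamma\le1/4$, which holds if $\nu^2\sqrt\chi\le1/56$. Let $K_0\in\mathcal S$, $0<\epsilon<C(K_0)$ and $0<\delta<1/2$. Choose the parameters as in (19)–(21). With probability at least $1-\delta$, every gain applied by Algorithm 1 is stabilizing and its output satisfies*

$$
C(K)\le(1+4\gamma)J^*+\epsilon .
$$

*For a fixed problem and $K_0$, the number of rollouts is $\mathcal O(\log^2\epsilon^{-1})$. The total number of time steps is $\mathcal O\big(\epsilon^{-1}\operatorname{polylog}(\epsilon^{-1})\log\delta^{-1}\big)$.*

Appendix F gives the proof. For white noise, $\gamma=0$ and there is no error floor. As in [1], the parameters depend on bounds on the problem data. Apart from $\nu$, $\Sigma_w$ and the initial cost, they use no information about the spectrum.

### B. Policy Gradient with Memory

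We now drop (2) and give the controller $p$ noisy registers:

$$
m^j_{t+1}=m^{j-1}_t+\sigma v^j_t\quad(j=1,\dots,p),\qquad m_t^0:=(x_t,u_t),\qquad u_t=K\,(x_t,m_t^1,\dots,m_t^p).\tag{9}
$$

The $v^j$ are standard Gaussian white sequences generated by the controller, independent of each other and of $w$. Let $C_p(K)$ be the resulting cost (1). Let $\varepsilon_p$ be the distance in $\|\cdot\|_\infty$ from $\Phi^{-1}$ to the matrix trigonometric polynomials of degree at most $p$.

**Theorem 6 (Near-optimality with Memory).** *Suppose that $Q\succ0$ and that $\Phi$ is continuous and positive definite on the unit circle. There is a constant $c$, depending only on $(A,B,Q,R,\Phi)$, with the following property. Let $p\ge1$, let $\varepsilon>0$ satisfy $\varepsilon\ge\varepsilon_p$, and set $\sigma=\varepsilon/p$. Then every stabilizing stationary point of $C_p$ satisfies*

$$
C_p(K)-J^*\le c\,p^{3/2}\varepsilon\;C_p(K).
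$$

The proof is in Appendix G. If $\Phi$ is twice continuously differentiable, Jackson's theorem gives $\varepsilon_p=\mathcal O(p^{-2})$, so a relative gap of $\mathcal O(p^{-1/2})$ is attainable. If $\Phi$ is analytic, then $\varepsilon_p$ decays exponentially and $p=\mathcal O(\log\epsilon^{-1})$ registers suffice for relative gap $\epsilon$.

**Remark 3 (Role of the Square Root).** Up to powers of $p$, the system with registers is a plant of the form (1) with $\nu=\mathcal O(\sigma)$ and $\chi=\mathcal O(\sigma^{-2})$. Hence $\nu^2\sqrt\chi=\mathcal O(\sigma)$. A bound in terms of $\nu^2\chi$ would not tend to zero here.

## V. Conclusions

We showed that the worst-case relative gap of stationary gains under colored noise is of order $\min\{1,\nu^2\sqrt\chi\}$ for $\nu\le1/2$. Direct PG therefore tolerates color levels of order $\chi^{-1/4}$, whereas PG on an ordinary least-squares model can fail at order $\chi^{-1}$. The example that makes the margin sharp uses two inputs and correlation between noise channels. We do not know whether the margin is larger for single-input plants, or when $\Phi$ is a scalar function times $\Sigma_w$.

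## APPENDIX: Proofs

### A. Proof of Lemma 1

(a) Let $V=U-KX$. The plant equation $(zI-A)X=BU+I$ gives $X=\Psi_K(I+BV)$. Substituting this and $U=KX+V$ into $(Q^{1/2}X,R^{1/2}U)$ proves the claim. Note that $V$ is stable and strictly proper.

(b) Let $T_j$, $S_j$ and $V_j$ be the coefficients of $z^{-j}$ in $T_K$, $S_K$ and $V$. For $k\ge1$,

$$
\sum_{j\ge0}S_j^\top T_{j+k}=RKA_K^{k-1}+\sum_{j\ge1}B^\top(A_K^{j-1})^\top Q_KA_K^{j+k-1}=E_KA_K^{k-1}.
$$

By Parseval's identity, both sides of (b) equal $\sum_{k\ge1}\operatorname{Tr}(E_KA_K^{k-1}\Sigma_wV_k^\top)$. ∎

### B. Proof of Theorem 1

We begin with a positive-real consequence of the Lyapunov equation.

**Lemma 2 (Uniform Resolvent Bound).** *For every $K\in\mathcal S$, we have $\|\Sigma_K^{-1}\Psi_K\|_\infty\le2/\lambda_1(\Sigma_w)$.*

*Proof.* For $|z|=1$, let $Z=I-z^{-1}A_K$. Then

$$
\Sigma_w=\Sigma_K-(I-Z)\Sigma_K(I-Z)^{\mathsf H}\preceq Z\Sigma_K+(Z\Sigma_K)^{\mathsf H}.
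$$

Thus $\|Z\Sigma_Kv\|\ge\lambda_1(\Sigma_w)\|v\|/2$ for every complex vector $v$. The claim follows from $(Z\Sigma_K)^{-1}=z\Sigma_K^{-1}\Psi_K$. ∎

The change of coordinates $x\mapsto\Sigma_w^{-1/2}x$ preserves $C_0$, $\theta$ and $\chi$, so we assume $\Sigma_w=I$. We omit the subscript $K$ and use the subscript $*$ for $K^*$. Put

$$
F=A_K,\quad F_*=A_{K^*},\quad \Delta=K-K^*,\quad g=C_0(K)-C_0(K^*),\quad e^2=\operatorname{Tr}(E^\top G^{-1}E).
$$

**Step 1: a bound on $e$.** Take $D_1=G^{-1}E\Sigma^{-1}$. By Lemma 1(b),

$$
\langle T,T'[D_1]\rangle=\operatorname{Tr}(E\Sigma D_1^\top)=e^2 .
$$

Since $\int S^{\mathsf H}S=G$, we have $\|SG^{-1}E\|_2=e$. Lemma 2 then gives $\|T'[D_1]\|_2\le2e$. Therefore

$$
e\le2\theta.\tag{10}
$$

**Step 2: the error system.** Let $\Gamma=T-T_*$. Applying Lemma 1(a) with each of the two gains as the base gives

$$
\Gamma=S_*\Delta\Psi=S\Delta\Psi_*.\tag{11}
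$$

By the first expression and Lemma 1(b),

$$
\langle T_*,\Gamma N\rangle=0\quad\text{for every stable, proper }n_x\times n_x\text{ transfer matrix }N.\tag{12}
$$

Taking $N$ constant shows that $\int T_*^{\mathsf H}\Gamma=0$. Hence

$$
X:=\int\Gamma^{\mathsf H}\Gamma=P-P_*,\qquad \langle T,\Gamma\rangle=\|\Gamma\|_2^2=g .
$$

Substituting $F_*=F-B\Delta$ and $K^*=K-\Delta$, and completing the square as in [2], we obtain

$$
X-F_*^\top XF_*=P-F_*^\top PF_*-Q_{K^*}=\Delta^\top E+E^\top\Delta-\Delta^\top G\Delta\preceq E^\top G^{-1}E.\tag{13}
$$

**Step 3: the regression residual.** Let $\omega_t$ be an auxiliary white noise with covariance $I$. Consider the stationary solutions of

$$
x_{t+1}=Fx_t+\omega_t,\qquad x^*_{t+1}=F_*x^*_t+\omega_t .
$$

Set $L=\mathbb E[x_t^*x_t^\top]\Sigma^{-1}$ and $y_t=x_t^*-Lx_t$. Then $y_t$ is uncorrelated with $x_t$, and its covariance $\Omega$ satisfies $0\preceq\Omega\preceq\Sigma_*\preceq\chi I$. Define

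$$
n_t:=y_{t+1}-F_*y_t=(F_*L-LF)x_t+(I-L)\omega_t .
$$

The vector $y_t$ is uncorrelated with $x_t$ and with $\omega_s$ for $s\ge t$. It is therefore uncorrelated with $x_s$ and $n_s$ for all $s\ge t$. For $s>t$, it follows that $n_s$ is uncorrelated with both $y_t$ and $y_{t+1}$, and hence with $n_t$. So $n$ is white. Since $n_t$ is uncorrelated with $y_t$, its covariance is $\Omega-F_*\Omega F_*^\top$.

The stable, proper transfer matrix $N$ from $\omega$ to $n$ thus satisfies

$$
\Psi_*-L\Psi=\Psi_*N,\qquad NN^{\mathsf H}=\Omega-F_*\Omega F_*^\top\quad\text{on }|z|=1.\tag{14}
$$

**Step 4: the descent direction.** Take $D_2=\Delta L$. By (11) and (14),

$$
T'[D_2]=S\Delta L\Psi=\Gamma-\Gamma N .
$$

Lemma 1(b) gives

$$
\langle T,\Gamma N\rangle=\langle E\Psi,\Delta\Psi_*N\rangle=\mathbb E\big[(Ex_t)^\top\Delta y_t\big]=0 .
$$

Together with (12), this implies $\langle\Gamma,\Gamma N\rangle=0$. Consequently,

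$$
\langle T,T'[D_2]\rangle=g,\qquad \|T'[D_2]\|_2^2=g+\|\Gamma N\|_2^2.\tag{15}
$$

By (14), (13) and (10),

$$
\|\Gamma N\|_2^2=\operatorname{Tr}\big(X(\Omega-F_*\Omega F_*^\top)\big)=\operatorname{Tr}\big((X-F_*^\top XF_*)\Omega\big)\le\chi e^2\le4\chi\theta^2 .
$$

The definition of $\theta$ and (15) now give $g^2\le\theta^2(g+4\chi\theta^2)$. Solving this quadratic inequality yields

$$
g\le\frac{1+\sqrt{1+16\chi}}2\,\theta^2\le(1+2\sqrt\chi)\,\theta^2 .\qquad\blacksquare
$$

### C. Proof of Theorem 2

The derivative of $C$ in the direction $D$ is $2\langle T_K,T_K'[D]\rangle_\Phi$. By (3) and (4),

$$
\theta(K)\le\nu\|T_K\|_2+\frac{\|\nabla C(K)\|_F}{2\sqrt{\lambda_1(R)\lambda_1(\Sigma_w)}}.\tag{16}
$$

By Lemma 1, the noise-to-output map of any stabilizing controller is $T_{K^*}+Y$ with $\langle T_{K^*},Y\rangle=0$. By (3), its cost is at least

$$
C(K^*)-2\nu\|T_{K^*}\|_2\|Y\|_2+(1-\nu)\|Y\|_2^2 .
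$$

Minimizing over $\|Y\|_2$ gives

$$
J^*\ge C(K^*)-\frac{\nu^2\|T_{K^*}\|_2^2}{1-\nu}.\tag{17}
$$

For the gain $K$, we have $\|Y\|_2^2=g:=C_0(K)-C_0(K^*)$. So (3) also gives

$$
C(K)\le C(K^*)+2\nu\|T_{K^*}\|_2\sqrt g+(1+\nu)g .
$$

Since $1+\nu\le(1-\nu)^{-1}$, the last two bounds imply

$$
C(K)-J^*\le\frac{\big(\sqrt g+\nu\|T_{K^*}\|_2\big)^2}{1-\nu}.
$$

Inequality (6) follows from $\sqrt g\le\sqrt\mu\,\theta(K)$, (16), and $\|T_{K^*}\|_2^2\le\|T_K\|_2^2\le C(K)/(1-\nu)$.

Inequality (7) is trivial if $14\nu^2\sqrt\chi\ge1$. Otherwise $\nu<14^{-1/2}$, and $\mu\le3\sqrt\chi$ gives

$$
\gamma\le\frac{(1+\sqrt3)^2}{(1-14^{-1/2})^2}\,\nu^2\sqrt\chi\le14\nu^2\sqrt\chi .\qquad\blacksquare
$$

### D. Proofs of Theorem 3 and Corollary 1

Let $s=\sqrt{\bar\chi-1}$ and $\alpha=\min\{1,\nu^2s/200\}$. Take

$$
A=\begin{bmatrix}0&0\\s&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&s\end{bmatrix},\quad Q=\begin{bmatrix}1-\alpha&0\\0&0\end{bmatrix},\quad R=\begin{bmatrix}1&0\\0&\alpha\end{bmatrix}.
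$$

The matrix $A$ is nilpotent. At $K=0$ we have $P_K=Q$ and $E_K=B^\top QA=0$. Hence $K^*=0$, $\Sigma_{K^*}=\operatorname{diag}(1,1+s^2)$, $\chi=\bar\chi$ and $C(K^*)=1-\alpha$.

**Cost decomposition.** Since $B$ is invertible, we may parameterize the gains by

$$
A_K=\begin{bmatrix}a&c\\b&d\end{bmatrix}.
$$

Then $u_1=ax_1+cx_2$ and $u_2=(bx_1+dx_2)/s-x_1$. In steady state, let

$$
V(K)=\mathbb E\big(u_{1,t}+\tfrac\nu2\zeta_{t-1}\big)^2 .
$$

From $x_{1,t+1}=u_{1,t}+\nu\zeta_{t-1}+\sqrt{1-\nu^2}\,\xi_t$, we get $\mathbb E[u_1^2+x_1^2]=1-\nu^2/2+2V$. Therefore

$$
C(K)=1-\frac{\nu^2}2+2V(K)+\frac\alpha{s^2}\,\mathbb E(bx_1+dx_2)^2-\frac{2\alpha}s\,\mathbb E\big[x_1(bx_1+dx_2)\big].\tag{18}
$$

Let $K_0$ correspond to $a=b=d=0$ and $c=-\nu/2$. Then $V(K_0)=0$ and $C(K_0)=1-\nu^2/2$. Define

$$
\mathcal T=\{K\in\mathcal S: V(K)\le\nu^2/400\}.
$$

**Compactness.** The input $u_{1,t}$ is the first entry of $A_Kw_{t-1}+A_K^2w_{t-2}+\cdots$. Keeping only the coefficients of $\xi_{t-1},\zeta_{t-1},\xi_{t-2},\zeta_{t-2}$ gives

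$$
V\ge(1-\nu^2)a^2+(c+\tfrac\nu2)^2+(1-\nu^2)(a^2+bc)^2+\big(a(\nu+c)+cd\big)^2 .
$$

On $\mathcal T$, and for $\nu\le1/2$, the four terms give in turn

$$
|a|\le0.06\nu,\qquad 0.45\nu\le-c\le0.55\nu,\qquad |b|\le0.14,\qquad |d|\le0.15 .
$$

Thus $\|A_K\|\le\|A_K\|_F\le0.35$. Since $V$ is continuous on this closed ball, $\mathcal T$ is compact.

**The barrier.** On $\mathcal T$, we have $\mathbb E[xx^\top]\preceq(1+\nu)\Sigma_K\preceq1.71\,I$ and $\sqrt{b^2+d^2}\le0.21$. So (18) yields

$$
C(K)\ge C(K_0)+2V(K)-\frac{3\alpha}{4s}\ge C(K_0)+2V(K)-\frac{3\nu^2}{800}.
$$

Where $V=\nu^2/400$, this exceeds $C(K_0)$ by $\nu^2/800$. Every path leaving $\mathcal T$ meets that level. A minimizer of $C$ over $\mathcal T$ has $V<\nu^2/400$, so it is an interior point. This proves (a).

The same bound gives $C(K)\ge1-\nu^2\ge3/4$ on $\mathcal T$. If $\alpha=1$, then $C(K^*)=0$ and (b) holds. Otherwise, using $\bar\chi\ge10^6$,

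$$
1-\frac{C(K^*)}{C(K)}\ge\frac{\alpha-\nu^2}{1-\nu^2}\ge\nu^2\Big(\frac s{200}-1\Big)\ge\frac{\nu^2\sqrt{\bar\chi}}{300}.
$$

This proves (b). ∎

**Proof of Corollary 1.** Theorem 2 gives the upper bound, and Theorem 3 gives the lower bound for $\bar\chi\ge10^6$. For smaller $\bar\chi$, take the scalar problem

$$
A=0,\qquad B=Q=R=1,\qquad \Phi=1+\tfrac\nu2(z^2+z^{-2}),
$$

which has $\chi=1$. Its cost $C(K)=(1+K^2)(1+\nu K^2)/(1-K^2)$ has minimum $C(0)=1$. The dynamic controller $u_t=-\frac\nu4(x_{t-1}-u_{t-2})$ is stabilizing and produces $u_t=-\frac\nu4w_{t-2}$, with cost $1-\nu^2/8$. The relative gap of $K=0$ is therefore at least $\nu^2/8\ge\nu^2\sqrt{\bar\chi}/8000$. ∎

### E. Proof of Theorem 4

Let $\lambda=\sqrt{1-1/\bar\chi}$ and $q=7/(\nu\bar\chi)$. Take

$$
A=\operatorname{diag}(\lambda,0),\qquad B=(0,1)^\top,\qquad Q=\operatorname{diag}(q,0),\qquad R=1 .
$$

The first noise component is white with unit variance, and the input does not affect $x_1$. Hence $\mathbb Ex_1^2=\bar\chi$, $K^*=0$, $\chi=\bar\chi$ and $J^*=q\chi=7/\nu$. Let $K$ be an equilibrium with dither variance $\sigma_d^2\le1$.

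**The identified model.** In steady state, write $x_2=mx_1+\tilde x$, where $\tilde x$ is uncorrelated with $x_1$ and has variance $v>0$. The only nonzero entry of $\mathbb E[w_tx_t^\top]$ is $\mathbb E[w_{1,t}x_{2,t}]=\nu$, and $d_t$ is uncorrelated with $x_t$ and $w_t$. Therefore

$$
\hat B=B,\qquad \hat A=\begin{bmatrix}a&b\\0&0\end{bmatrix},\qquad b=\frac\nu v,\qquad a=\lambda-bm .
$$

The signal $\hat x_t=ax_{1,t}+bx_{2,t}=\lambda x_{1,t}+b\tilde x_t$ is the orthogonal projection of $x_{1,t+1}$ on $x_t$. Its variance $\pi$ satisfies $\chi-1\le\pi\le\chi$.

**The gain of the model.** In the noise-free model, $x_{1,t+1}=\hat x_t$ and $\hat x_{t+1}=a\hat x_t+bu_t$. Its LQR problem is thus scalar, and $Kx=-\kappa\hat x$. With $f=a-b\kappa$, the Riccati equation gives, for some $p>0$,

$$
\kappa=bpf,\qquad p\,(1-af)=q .
$$

**Self-consistency.** In the true system, $x_{2,t+1}=-\kappa\hat x_t+d_t+\zeta_t$. Hence

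$$
m=-\frac{\kappa\pi}\chi,\qquad v=1+\sigma_d^2+\kappa^2\pi\Big(1-\frac\pi\chi\Big)\le2+\kappa^2 .
$$

The eigenvalues of $A_K$ are $\lambda$ and $-b\kappa$, so $|b\kappa|<1$. It follows that

$$
f=\lambda-b\kappa\Big(1-\frac\pi\chi\Big)\ge\lambda-\frac1\chi\ge0.9 .
$$

Then $\kappa>0$, so $a\ge\lambda$ and $0<1-af\le2/\chi$. This gives $p\ge q\chi/2$ and

$$
\kappa=bpf\ge\frac{0.45\,q\nu\chi}{2+\kappa^2}=\frac{3.15}{2+\kappa^2}.
$$

Hence $\kappa\ge1$.

**The true cost.** Now apply $K$ without dither. The signal $\hat x=ax_1+bx_2$ then obeys

$$
\hat x_{t+1}+b\kappa\hat x_t=ax_{1,t+1}+b\zeta_t .
$$

The right side has variance at least $\lambda^2\chi=\chi-1$, so $\mathbb E\hat x^2\ge(\chi-1)/4$. For $\chi\ge20$, we conclude that

$$
\frac{C(K)-J^*}{J^*}=\frac{\kappa^2\,\mathbb E\hat x^2}{J^*}\ge\frac{\nu(\chi-1)}{28}\ge\frac{\nu\chi}{30}.\qquad\blacksquare
$$

### F. Proof of Theorem 5

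**Parameters.** Let $\bar C=C(K_0)/(1-\nu)$ and

$$
b=\frac{2\bar C}{\lambda_1(Q)\lambda_1(\Sigma_w)},\qquad r=\frac1{2b\|B\|},\qquad H^2=\|Q\|+\|R\|\Big(r+\sqrt{\tfrac{\bar C}{\lambda_1(R)\lambda_1(\Sigma_w)}}\Big)^2.\tag{19}
$$

With $M=8b^2H^2\operatorname{Tr}(\Sigma_w+\Sigma_0)$ and $\varrho=\min\{1,\frac r{8M}\sqrt{\epsilon/\beta}\}$, set

$$
\eta=\frac{r^2}{4M},\qquad \epsilon_\nabla=\frac{\varrho M}r,\qquad k=\Big\lceil\log_4\frac{3\sqrt d}\varrho\Big\rceil,\qquad N=\Big\lceil\frac{11\beta}\eta\log\frac{C(K_0)}\epsilon\Big\rceil.\tag{20}
$$

There are at most $n=2kdN$ rollouts. Finally, set

$$
\tau=1+\sqrt{2\log(6n/\delta)},\qquad l=\big\lceil d\,(252\,b\tau k^2/\varrho)^2\big\rceil.\tag{21}
$$

These choices give the stated orders of $n$ and $nl$.

**Regularity.** Let $K\in\mathcal L:=\{K\in\mathcal S:C(K)\le C(K_0)\}$. Then $C_0(K)\le\bar C$, so

$$
\|K\|^2\le\frac{\bar C}{\lambda_1(R)\lambda_1(\Sigma_w)},\qquad \|\Sigma_K\|\le\frac{\bar C}{\lambda_1(Q)} .
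$$

Lemma 2 gives $1\le\|\Psi_K\|_\infty\le b$. For complex $U$ with $\|U\|_F\le r$, the maximum principle gives $\|BU\Psi_K(z)\|\le1/2$ on $|z|\ge1$. Hence $A_{K+U}$ is Schur stable and $\|\Psi_{K+U}\|_\infty\le2b$. The function

$$
U\mapsto\int\operatorname{Tr}\big(Q_{K+U}\Psi_{K+U}(z)\Phi(z)\Psi_{K+U}(\bar z)^\top\big)
$$

is therefore a holomorphic extension of $C(K+U)$, bounded by $M$. Cauchy's estimates along complex lines give $\|\nabla C(K)\|_F\le M/r$ and, for real $D$ with $\|D\|_F\le r/2$,

$$
C(K+D)\le C(K)+\operatorname{Tr}\big(D^\top\nabla C(K)\big)+\frac{2M}{r^2}\|D\|_F^2.\tag{22}
$$

**Rollout error.** Let $Y$ be a centered Gaussian vector with covariance $W$. Gaussian concentration and the Gaussian Poincaré inequality [19] imply

$$
\big|\|Y\|-\sqrt{\operatorname{Tr}W}\big|\le\tau\sqrt{\|W\|}\quad\text{with probability at least }1-\frac\delta{3n}.\tag{23}
$$

Consider a rollout with a real gain $K'=K+U$ as above, so that $\|T_{K'}\|_\infty\le2bH$. Let $y$ be its stacked output, for which $\|y\|^2=l\hat C(K')$. Let $\bar y$ be the stacked output of the stationary trajectory $\bar x$ driven by the same noise.

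The covariance of $\bar y$ has trace $lC(K')$. It is block Toeplitz, so its norm is at most $2\|T_{K'}\|_\infty^2\|\Sigma_w\|\le M$. Moreover,

$$
\|y-\bar y\|\le\|P_{K'}\|^{1/2}\|x_0-\bar x_0\|\le2bH\big(\|x_0\|+\|\bar x_0\|\big),\qquad \mathbb E\|\bar x_0\|^2\le8b^2\operatorname{Tr}\Sigma_w .
$$

Apply (23) to $\bar y$, $x_0$ and $\bar x_0$. With probability at least $1-\delta/n$,

$$
\Big|\sqrt{\hat C(K')}-\sqrt{C(K')}\Big|\le7b\tau\sqrt{M/l}\le\sqrt M .
$$

Since $C(K')\le M$, this gives

$$
|\hat C(K')-C(K')|\le\frac{21b\tau M}{\sqrt l}\le\frac{\varrho M}{12k^2\sqrt d}.\tag{24}
$$

**Gradient error.** Let $f(t)=C(K+tU_a)$. With exact values, the difference formula in Algorithm 1 is the derivative at $0$ of the polynomial that interpolates $f$ at $0,\pm h,\dots,\pm kh$. By the interpolation remainder and Cauchy's estimate, its error is at most

$$
(k!)^2h^{2k}\max_{|t|\le r/3}\frac{|f^{(2k+1)}(t)|}{(2k+1)!}\le\Big(\frac r3\Big)^{2k}\frac M{(2r/3)^{2k+1}}=\frac{3M}{2r}4^{-k}\le\frac{\epsilon_\nabla}{2\sqrt d}.
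$$

Since $|c_j|\le1$, the errors (24) add at most $\epsilon_\nabla/(2\sqrt d)$ to each entry. So $\|\hat\nabla_i-\nabla C(K_i)\|_F\le\epsilon_\nabla$ whenever $K_i\in\mathcal L$ and (24) holds for the rollouts of iteration $i$.

**Descent.** In that case $\|\eta\hat\nabla_i\|_F\le r/2$. If the algorithm does not stop, then $\|\nabla C(K_i)\|_F\ge2\epsilon_\nabla$, and (22) gives

$$
C(K_{i+1})\le C(K_i)-\frac\eta2\|\nabla C(K_i)\|_F^2+\frac\eta2\epsilon_\nabla^2\le C(K_i)-\frac{3\eta}8\|\nabla C(K_i)\|_F^2 .
$$

The iterates thus remain in $\mathcal L$ until (24) first fails. By a union bound, it never fails with probability at least $1-\delta$.

Let $\bar J=J^*/(1-2\gamma)\le(1+4\gamma)J^*$. Squaring (6) and using $\gamma\le1/4$ gives

$$
C(K)-\bar J\le4\beta\|\nabla C(K)\|_F^2 .
$$

If the algorithm stops at $K_i$, then $\|\nabla C(K_i)\|_F\le4\epsilon_\nabla$, so $C(K_i)-\bar J\le64\beta\epsilon_\nabla^2\le\epsilon$. Otherwise, each step multiplies $\max\{C(K_i)-\bar J,0\}$ by at most $e^{-3\eta/(32\beta)}$, and $C(K_N)-\bar J\le\epsilon$. ∎

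### G. Proof of Theorem 6

Here $c$ denotes constants that depend only on $(A,B,Q,R,\Phi)$. We may assume that $\varepsilon$ is below a small constant of this kind, since otherwise the claim is trivial.

**Approximate whitening.** Choose a trigonometric polynomial $\Pi$ of degree at most $p$ with $\|\Pi-\Phi^{-1}\|_\infty\le\varepsilon$. After symmetrization, it has real coefficients and Hermitian values. For small $\varepsilon$, it is positive definite on the unit circle.

The matrix Fejér–Riesz theorem [20] states that such a polynomial factors as $\Pi=\Theta^{\mathsf H}\Sigma_e^{-1}\Theta$. Here $\Sigma_e\succ0$, and $\Theta=I+\sum_{j=1}^p\Theta_jz^{-j}$ has real coefficients and is invertible on $|z|\ge1$.

Both $\Sigma_e^{-1/2}\Theta$ and its inverse are bounded by $c$ on the circle. By the maximum principle, they are bounded by $c$ at $z=\infty$ as well. Hence $\|\Sigma_e\|$, $\|\Sigma_e^{-1}\|$ and $\|\Theta\|_\infty$ are at most $c$. The matrix $\Sigma_e^{-1/2}\Theta\Phi\Theta^{\mathsf H}\Sigma_e^{-1/2}$ has the same eigenvalues as $\Phi\Pi$. So the process $e=\Theta w$ has color level at most $c\varepsilon$ relative to $\Sigma_e$.

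**The augmented plant.** Filtering the plant equation by $\Theta$ gives

$$
x_{t+1}=\sum_{j=0}^pH_jm^0_{t-j}+e_t,\qquad H_j=\Theta_j[A\ \ B]-[\Theta_{j+1}\ \ 0],
$$

where $\Theta_0=I$ and $\Theta_{p+1}=0$. By Parseval's identity, $\sum_j\|H_j\|^2\le c$. By (9), $m_t^j=m_{t-j}^0+\sigma\sum_{i=1}^jv_{t-i}^{j-i+1}$. Therefore

$$
x_{t+1}=\sum_{j=0}^pH_jm_t^j+e_t-\sigma(\Lambda v)_t,\tag{25}
$$

where $v=(v^1,\dots,v^p)$ and the filter $\Lambda$ satisfies $\|\Lambda\|_\infty\le\sum_j\sqrt j\,\|H_j\|\le cp$.

Equation (25) and the register updates form a plant of type (1). Its state is $(x,m^1,\dots,m^p)$, its state weight is $\operatorname{diag}(Q,0)$, and its noise is $(e-\sigma\Lambda v,\ \sigma v)$. Normalized by $\tilde\Sigma_w=\operatorname{diag}(\Sigma_e,\sigma^2I)$, this noise equals

$$
\begin{bmatrix}I&-\sigma\Sigma_e^{-1/2}\Lambda\\0&I\end{bmatrix}\begin{bmatrix}\Sigma_e^{-1/2}e\\v\end{bmatrix}.
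$$

Since $\sigma p=\varepsilon$, its color level is $\tilde\nu\le c\varepsilon\le1/2$.

**Stability and costs.** Along any noise-free trajectory of the augmented plant, the residual $\rho_t=x_{t+1}-Ax_t-Bu_t$ satisfies $(\Theta\rho)_t=0$ for $t\ge p$. It therefore decays exponentially. Such a trajectory is a trajectory of the original plant with registers, driven by $\rho$. So every controller that stabilizes the original plant with registers also stabilizes the augmented plant.

By (25), the two stationary trajectories coincide, and so do the costs. This has three consequences. The augmented plant is stabilizable. Its optimal dynamic cost is at most $J^*$. Every stabilizing stationary point of $C_p$ is a stationary point of the augmented cost. The augmented problem is also detectable, because $x=0$ and $u=0$ empty the noise-free registers in $p$ steps.

**The mismatch coefficient.** Fix any $K_0\in\mathcal S$. The optimal cost of the augmented plant under white noise with covariance $\tilde\Sigma_w$ is at most $C(K_0)/(1-\tilde\nu)\le c$. Since $Q,R\succ0$, the corresponding optimal loop has $\mathbb E\|m^0\|^2\le c$. In that loop,

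$$
\mathbb E\|m^j\|^2=\mathbb E\|m^0\|^2+j\sigma^2(n_x+n_u)\le c .
$$

Its state covariance thus has trace at most $cp$, and $\tilde\chi\le cp/\sigma^2=cp^3/\varepsilon^2$. Applying (7) to the augmented plant bounds the relative gap by $14\tilde\nu^2\sqrt{\tilde\chi}\le cp^{3/2}\varepsilon$. ∎
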